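# DUALITY FOR THE SUM OF CONVEX FUNCTIONS BEYOND FRÉCHET SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Attouch–Brezis theorem computes the conjugate of the sum of two lower semi-continuous convex functions on a Banach space, when the cone generated by the difference of their domains is a closed subspace $H$. We extend it to webbed locally convex spaces, and to Borel convex functions on Souslin locally convex spaces, assuming that the Mackey topology of $H$ is ultrabornological. For closed subspaces of strict LF-spaces, of PLS-spaces and of weak\* duals of Fréchet spaces, this assumption is also necessary for the formula to hold for all lower semi-continuous pairs generating $H$. These classes include the spaces of test functions and of distributions. An application to the closedness of the difference of two closed convex sets is given.

**Keywords** Conjugate convex function, Infimal convolution, Webbed space, Ultrabornological space

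**2020 MR Subject Classification** 46N10, 46A30, 46A13, 49N15

## §1. Introduction

Let $E$ be a real Hausdorff locally convex space, and let $\Phi,\Psi:E\to\,]-\infty,+\infty]$ be convex functions with nonempty effective domains $D(\Phi)$, $D(\Psi)$. We say that the pair $(\Phi,\Psi)$ *generates* $H$ if

$$\bigcup_{\lambda\ge0}\lambda\,(D(\Phi)-D(\Psi))=H\quad\text{is a linear subspace of }E.\tag{1.1}$$

We ask for which $H$ this guarantees that

$$(\Phi+\Psi)^*=\Phi^*\Box\Psi^*\quad\text{on }E^*.\tag{1.2}$$

The classical answer is the following theorem, of which Zhou [21] gave another proof.

**Theorem 1.1** (Attouch–Brezis [1]). *If $E$ is a Banach space and two lower semi-continuous convex functions generate a closed subspace, then (1.2) holds and the infimal convolution is exact.*

Rodrigues and Simons [14] extended this to Fréchet spaces; see also [17]. In those spaces Zălinescu [20, §2.8] weakened lower semi-continuity to li-convexity, and he gave variants in metrizable spaces with $H$ barrelled. The theorem can fail in an incomplete normed space [18]. For a given lower semi-continuous pair with intersecting domains, in any locally convex space, the conclusion is equivalent to the weak\* closedness of $\operatorname{epi}\Phi^*+\operatorname{epi}\Psi^*$ [2, 3]. That equivalence does not say when (1.1) suffices.

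Outside Fréchet spaces, closedness of $H$ has to be replaced by another property. Let $H^\times$ be the space of linear forms $u$ on $H$ such that $u\circ T$ is continuous for every continuous linear map $T:\ell^1\to H$. We say that $H$ has *property* (U) if $H^\times=H^*$. Equivalently, the Mackey topology of $H$ is ultrabornological. The remaining terms used below are defined in §2.

**Theorem 1.2.** *Let $H$ be a linear subspace of a locally convex space $E$.*

(1) *Suppose that $H$ has* (U). *Then (1.2) holds, with exact infimal convolution, for every pair of convex functions which generates $H$ and satisfies one of the following:*

* (a) *the sublevel sets of $\Phi$ are webbed, and those of $\Psi$ are webbed or ideally convex;*
* (b) *the sublevel sets of $\Phi$ are Souslin, and $\Psi$ is Borel.*

(2) *Conversely, suppose that $H$ is webbed and that (1.2) holds for every pair of convex functions with webbed sublevel sets which generates $H$. Then $H$ has* (U).

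If $E$ is webbed, (a) holds for all sequentially lower semi-continuous convex functions and all li-convex functions. Since Fréchet spaces have (U), part (1) contains Theorem 1.1 and its extensions to closed subspaces of Fréchet spaces. It also applies with $H=E=\mathcal D(\Omega)$ or $\mathcal D'(\Omega)$, where $\Omega\subset\mathbb R^d$ is open. If $E$ is Souslin, for instance a separable Banach space, (b) holds for all Borel convex functions.

The functions used to prove (2) need not be lower semi-continuous. In three standard classes of spaces we show that lower semi-continuous sublinear functions already force (U).

**Theorem 1.3.** *Let $E$ be*

* (A) *a strict LF-space, or*
* (B) *a PLS-space, or*
* (C) *the dual of a Fréchet space $F$, with the weak\* topology.*

*For a closed subspace $H$ of $E$ the following are equivalent:*

* (i) *(1.2) holds, with exact infimal convolution, for all lower semi-continuous convex pairs generating $H$;*
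* (ii) *(1.2) holds for all lower semi-continuous sublinear pairs generating $H$;*
* (iii) *in case* (A), *$H$ is well located; in case* (B), *$H$ is barrelled; in case* (C), *$F/H_\perp$ is reflexive;*
* (iv) *$H$ has* (U).

It follows that Theorem 1.1 holds word for word in $\mathcal S'(\mathbb R^d)$ and $\mathcal E'(\Omega)$, but can fail in $\mathcal D(\Omega)$ (see §4).

Finally, let $b(A)$ denote the cone of continuous linear forms that are bounded above on a set $A$. The next theorem extends Theorems 1.1′ and 1.2 of [21], which concern reflexive Banach spaces, and adds a converse.

**Theorem 1.4.** *Let $E$ be a Fréchet space, $\mathcal D(\Omega)$ or $\mathcal D'(\Omega)$, and let $H$ be a weak\* closed subspace of $E^*$. The following are equivalent:*

* (i) *$H$ has* (U) *for the weak\* topology (if $E$ is Fréchet, this means that $E/H_\perp$ is reflexive);*
* (ii) *$(\Phi^*+\Psi^*)^*=\Phi\Box\Psi$ on $E$, with exact infimal convolution, for all lower semi-continuous convex $\Phi,\Psi$ such that $(\Phi^*,\Psi^*)$ generates $H$;*
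* (iii) *$A-B$ is closed for all nonempty closed convex sets $A,B\subset E$ with $b(A)+b(B)=H$.*

The category argument behind Theorem 1.2(1), isolated in Lemma 3.1, adapts the closed graph methods of De Wilde [4] and Schwartz [15]. Kusraev [11, 12] has proved open mapping theorems for convex relations, including measurable ones. I have not been able to consult those two papers. They may overlap with Lemma 3.1 and its direct consequences, and I claim no priority for that lemma. The passage from the lemma to duality uses the usual value function, as in [14, 21]. The point of this paper is that the resulting condition on $H$ is exact. For lower semi-continuous functions, its necessity is proved only in the classes of Theorem 1.3.

Section 2 contains the definitions. Theorems 1.2, 1.3 and 1.4 are proved in §3, §4 and §5, and Lemma 3.1 in the Appendix.

## §2. Preliminaries

We write $\Phi^*(\varphi)=\sup_x\{\varphi(x)-\Phi(x)\}$ and $\Phi\Box\Psi(x)=\inf_y\{\Phi(x-y)+\Psi(y)\}$. The infimal convolution is *exact* if this infimum is always attained. The *sublevel sets* of $\Phi$ are the sets $\{\Phi\le r\}$, $r\in\mathbb R$. The indicator function of $A$ is $I_A$, and $H_\perp$ is the annihilator in $F$ of a subspace $H\subset F^*$. Standard facts on locally convex spaces can be found in [10, 13].

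**Property (U).** Let $u\in H^\times$, and let $S$ be a continuous linear map from a Fréchet space into $H$. Then $u\circ S$ is continuous. Otherwise it would be unbounded on a bounded sequence $(z_n)$, and the map $Tt=S(\sum t_nz_n)$ on $\ell^1$ would give a contradiction.

Thus $H^\times$ is the dual of $H$ for the associated ultrabornological topology. That topology is barrelled, hence a Mackey topology, which gives the equivalence stated in §1. In particular, ultrabornological spaces have (U). These include Fréchet spaces, $\mathcal D(\Omega)$, $\mathcal D'(\Omega)$ and strong duals of reflexive Fréchet spaces.

A linear map on $\ell^1$ is continuous if and only if it is bounded. Hence (U) depends only on the dual pair $(H,H^*)$. Likewise, lower semi-continuity of a convex function on $E$ depends only on $(E,E^*)$.

**Classes of spaces.** A *strict LF-space* is the inductive limit of an increasing sequence of Fréchet spaces $E_n$, each a topological subspace of the next. It induces on each $E_n$ its own topology. A subspace $H$ is *well located* if every linear form on $H$ which is continuous on each $H\cap E_n$ is continuous.

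An *LS-space* is the strong dual of a Fréchet–Schwartz space, and a *PLS-space* is the projective limit of a sequence of LS-spaces. Both classes are stable under passing to closed subspaces. The space $\mathcal D(\Omega)$ is strict LF, and $\mathcal D'(\Omega)$ is PLS.

A *Souslin set* is a continuous image of a Polish space. Finite products, Borel subsets and continuous images of Souslin sets are Souslin [16].

**Classes of convex sets.** A set $B$ is *ideally convex* (a notion due to Lifshits, see [20]) if it contains the sum of every convergent series $\sum\mu_ky_k$, where $(y_k)$ is a bounded sequence in $B$, $\mu_k\ge0$ and $\sum\mu_k=1$. Sequentially closed convex sets are ideally convex. So are inverse images of ideally convex sets under continuous linear maps. A function on $E$ is *li-convex* if its epigraph is the projection of an ideally convex subset of $E\times\mathbb R\times Y$, for some Fréchet space $Y$.

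A *web* on a set $C$ is a family $(C_s)$, indexed by the finite sequences of positive integers, with $C_\emptyset=C$ and $C_s=\bigcup_nC_{s,n}$. We write $\alpha|k=(\alpha_1,\dots,\alpha_k)$.

**Definition 2.1.** A convex set $C$ is *webbed* if, for each $c\in C$, there is a web on $C$ with the following property. For every $\alpha\in\mathbb N^{\mathbb N}$ there are $\rho_k\in\,]0,1]$ such that

$$c+\sum_{k\ge1}\lambda_k(x_k-c)\ \text{ converges to a point of }C$$

whenever $x_k\in C_{\alpha|k}$ and $0\le\lambda_k\le\rho_k$ for all $k$.

For a vector space this is De Wilde's notion of a webbed space. Fréchet spaces are webbed, and so are all the spaces in Theorem 1.3 [10, §35].

**Lemma 2.1.** *Translates, continuous linear images, finite products and finite intersections of webbed convex sets are webbed. If $C$ is webbed and $B$ is ideally convex, then $C\cap B$ is webbed.*

**Proof.** For translates and images, take the image of the web. For a product of two sets, identify $\mathbb N$ with $\mathbb N\times\mathbb N$, take the products of the members of the two webs, and use the smaller of the two numbers $\rho_k$.

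For $C\cap B$ we may suppose that $c=0$. Use the web $(C_s\cap B)$ and the numbers $2^{-k}\rho_k$. Let $x_k\in C_{\alpha|k}\cap B$. The points $y_k=\rho_kx_k$ lie in $B$, and they tend to $0$ because $\sum y_k$ converges. If $0\le\lambda_k\le2^{-k}\rho_k$, then $\sum\lambda_kx_k$ belongs to $C$ and equals $\sum\mu_ky_k$ with $\mu_k\ge0$, $\sum\mu_k\le1$. Putting the remaining weight on $0\in B$, we see that it belongs to $B$.

Finally, $C\cap C'$ is a projection of the intersection of $C\times C'$ with the diagonal, which is a closed subspace. ∎

In a webbed space, therefore, the sublevel sets of a sequentially lower semi-continuous convex function, or of a li-convex function, are webbed.

## §3. Proof of Theorem 1.2

We need one lemma, which is proved in the Appendix.

**Lemma 3.1.** *An absorbing convex subset of $\ell^1$ which is webbed or Souslin is a neighborhood of $0$.*

**Proof of Theorem 1.2(1).** The convex set $D(\Phi)-D(\Psi)$ contains $0$, since by (1.1) it contains a negative multiple of each of its nonzero points. After translating both functions we may assume that $0\in D(\Phi)\cap D(\Psi)$. Both domains then lie in $H$.

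Fix $\varphi\in E^*$ and $r>\max\{\Phi(0),\Psi(0)\}$, and put

$$A=\{\Phi\le r\}\cap\{\varphi\ge-1\},\qquad B=\{\Psi\le r\}.$$

If $x\in D(\Phi)$ and $x'\in D(\Psi)$, then $tx\in A$ and $tx'\in B$ for all small $t>0$. Hence $A-B$ is absorbing in $H$.

**Step 1.** *For every continuous linear $T:\ell^1\to H$, the set $W=T^{-1}(A-B)$ is a neighborhood of $0$.*

The set $W$ is convex and absorbing, and it is the projection on $\ell^1$ of

$$G=\{(z,a)\in\ell^1\times A:\ a-Tz\in B\}.$$

In case (a), $A$ is webbed by Lemma 2.1. If $B$ is ideally convex, then $G$ is the intersection of $\ell^1\times A$ with an ideally convex set. If $B$ is webbed, then $W$ is a projection of the intersection of $\ell^1\times A\times B$ with the closed subspace $\{(z,a,b):Tz=a-b\}$. Either way, $W$ is webbed by Lemma 2.1.

In case (b), $G$ is a Borel subset of the Souslin space $\ell^1\times A$, so $W$ is Souslin. In both cases Lemma 3.1 applies.

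**Step 2.** Put $m=-(\Phi+\Psi)^*(\varphi)<+\infty$. For every $\psi\in E^*$ we have

$$-m\le\Phi^*(\varphi+\psi)+\Psi^*(-\psi),\tag{3.1}$$

and we must find $\psi$ giving equality. If $m=-\infty$, any $\psi$ will do. Suppose that $m$ is finite, and define

$$h(y)=\inf_{x\in E}\{(\Phi-\varphi)(x+y)+\Psi(x)\},\qquad y\in H.$$

This function is convex, $h(0)=m$, and $h\le2r+1$ on the absorbing set $A-B$. Consequently $h$ never takes the value $-\infty$, and

$$p(y)=\inf_{t>0}\frac{h(ty)-m}{t}$$

is a finite sublinear function on $H$. The Hahn–Banach theorem gives a linear form $u$ on $H$ with $u\le p\le h-m$.

The form $u$ is bounded above on $A-B$, so $u\in H^\times$ by Step 1. By (U) it is continuous, and it extends to some $\psi\in E^*$. For $x\in D(\Phi)$ and $x'\in D(\Psi)$ we obtain

$$\psi(x-x')\le\Phi(x)-\varphi(x)+\Psi(x')-m.$$

Taking suprema over $x$ and $x'$ gives the reverse of (3.1). ∎

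**Proof of Theorem 1.2(2).** Let $u\in H^\times$. We first show that each set $C=\{x\in H:u(x)\le r\}$ is webbed.

Let $c\in C$, and take a web $(H_s)$ and numbers $\rho_k$ for $H$ at $c$. Given $x_k\in H_{\alpha|k}\cap C$, put $y_k=\rho_k(x_k-c)$. The series $\sum t_ky_k$ converges in $H$ for all $t\in[0,1]^{\mathbb N}$, hence for all $t\in\ell^1$, and $y_k\to0$. It therefore defines a continuous linear map $T:\ell^1\to H$. If $0\le\lambda_k\le2^{-k}\rho_k$, the continuity of $u\circ T$ gives

$$u\Big(c+\sum\lambda_k(x_k-c)\Big)=u(c)+\sum\lambda_k\,(u(x_k)-u(c))\le r.$$

So the web $(H_s\cap C)$ and the numbers $2^{-k}\rho_k$ satisfy Definition 2.1.

Now let $\Phi=u$ and $\Psi=-u$ on $H$, both being $+\infty$ elsewhere. This pair has webbed sublevel sets and generates $H$, and $(\Phi+\Psi)^*(0)=0$. By (1.2), $\Phi^*(\psi)<+\infty$ for some $\psi\in E^*$. This forces $u=\psi|_H$, so $u$ is continuous. ∎

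The next three remarks show the limits of part (1). In each of them $H=E$.

**Remark 3.1.** *Property* (U) *and lower semi-continuity alone do not suffice.*

Let $Y=\mathbb R^{\mathbb N}$, with coordinates $p_n$, and let $u$ be a discontinuous linear form on $Y$. Give $Y$ the separable metrizable topology generated by $u$ and the $p_n$, and let $\mathcal A$ be the space of real Borel functions for this topology. It has the cardinality of the continuum, so the product $E=\mathbb R^{\mathcal A}$ is bornological by the Mackey–Ulam theorem [10, §28]. Being complete, $E$ has (U).

Let $C\subset E$ be the closed convex cone of positive linear forms on $\mathcal A$. We claim that each $L\in C$ is a finite nonnegative combination of evaluations $\delta_y$. Put $\mu(S)=L(1_S)$ for Borel sets $S$. If $S_n\downarrow\emptyset$, then $\sum\mu(S_n)\le L(\sum1_{S_n})<\infty$, so $\mu$ is a measure. There is no infinite disjoint sequence of sets $S_n$ of positive measure, since $L$ is finite at $\sum1_{S_n}/\mu(S_n)$. Hence the support $K$ of $\mu$ is finite, and $\mu(Y\setminus K)=0$ by separability. If $w\in\mathcal A$ is nonnegative and vanishes on $K$, then $w\le n1_{Y\setminus K}+w^2/n$ for all $n$, so $L(w)=0$. This proves the claim.

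Let $\Phi(L)=L(u)+I_C(L)$ and $\Psi=I_N$, where $N=\{L\in E:L(p_n)=0\text{ for all }n\}$. Both functions are lower semi-continuous, and $C-N=E$ because $C$ contains every $\delta_y$. By the claim and the linearity of $u$, $\Phi$ vanishes on $C\cap N$. Thus $(\Phi+\Psi)^*(0)=0$.

On the other hand, if $\Psi^*(-\psi)<\infty$, then $\psi(L)=\sum_{n\le k}c_nL(p_n)$ for some $k$ and $c_n$. Therefore

$$\Phi^*(\psi)\ge\sup_{y\in Y}\Big\{\sum_{n\le k}c_np_n(y)-u(y)\Big\}=+\infty.$$

So $\Phi^*\Box\Psi^*(0)=+\infty$.

**Remark 3.2.** *Barrelledness cannot replace* (U), *even in a webbed normed space.*

Let $z=(n^{-2})_{n\ge1}$, and let $E=\ell^{1/2}$ with the norm $\|x\|=\inf_t\|x+tz\|_1$. Then $E^*=\{g\in\ell^\infty:g(z)=0\}$. The sets $E_s=\{x:\sum|x_n|^{1/2}\le s_1\}$ and the numbers $\rho_k=4^{-k}$ show that $E$ is webbed.

By Baire's theorem for the usual metric of $\ell^{1/2}$, a barrel in $E$ contains all the vectors $\pm\varepsilon e_n$, for some $\varepsilon>0$. If $x\in E$ and $\|x+tz\|_1<\varepsilon$, the barrel contains the truncations of $x+tz$, and hence their limit $x$. So $E$ is barrelled.

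Let $M$ and $N$ consist of the elements of $E$ supported on the even and on the odd integers. They are closed, since neither the even nor the odd part of $z$ lies in $\ell^{1/2}$. Also $M-N=E$ and $M\cap N=\{0\}$. For $I_M$ and $I_N$, formula (1.2) would say that $E^*=M^\perp+N^\perp$. This is false, because every element of $M^\perp+N^\perp$ annihilates the even part of $z$.

**Remark 3.3.** *For Borel functions on a Banach space, separability cannot be omitted.*

Let $(y_\gamma)_{\gamma\in\Gamma}$ be a Hamel basis of $\ell^2$ consisting of unit vectors. Put $E=\ell^1(\Gamma)$. Let $N$ be the kernel of $x\mapsto\sum x_\gamma y_\gamma$, and let $M$ be the dense $F_\sigma$ subspace of finitely supported vectors. Then $E=M\oplus N$ algebraically, and $N\ne\{0\}$. Thus $(I_M+I_N)^*=0$, whereas $I_M^*\Box I_N^*=I_{N^\perp}\ne0$.

## §4. Proof of Theorem 1.3

Necessity rests on the fact that (1.2) forces a compactness property of $H^*$.

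**Lemma 4.1.** *Let $H$ be a closed subspace of any locally convex space $E$, and assume condition* (ii) *of Theorem 1.3. For every pointwise bounded sequence $(\varphi_n)$ in $H^*$ there is $\psi\in H^*$ such that*

$$\liminf_n\varphi_n(x)\le\psi(x)\le\limsup_n\varphi_n(x)\quad\text{for all }x\in H.\tag{4.1}$$

**Proof.** We may assume that $H\ne\{0\}$. Choose $x_0\in H$ and $\varphi_0\in E^*$ with $\varphi_0(x_0)=1$. Passing to a subsequence, assume that $\varphi_n(x_0)\to c$. Put

$$\psi_n=\varphi_n+\big(c-\tfrac1n-\varphi_n(x_0)\big)\varphi_0|_H.$$

Then $\psi_n(x_0)=c-1/n$, and $\psi_n-\varphi_n\to0$ pointwise.

Let $\Phi=\sup_n\psi_n$ on $H$ and $\Phi=+\infty$ elsewhere, and let $\Psi=I_{\mathbb Rx_0}$. These functions are lower semi-continuous and sublinear, and they generate $H$ because $D(\Phi)=H$. Since $\Phi(tx_0)\ge tc$ for all real $t$, we have $(\Phi+\Psi)^*(c\varphi_0)=0$.

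By (ii) there is $\psi\in E^*$ such that $\Phi^*(\psi)$ and $\Psi^*(c\varphi_0-\psi)$ are finite. This means that $\psi\le\Phi$ and $\psi(x_0)=c$. For $x\in H$ and $t>0$ it follows that

$$\psi(x)=\psi(x+tx_0)-tc\le\sup_n\{\psi_n(x)-t/n\}.$$

Letting $t\to\infty$, we get $\psi(x)\le\sup_{n\ge k}\psi_n(x)$ for every $k$. This gives the right-hand inequality in (4.1). The other follows on replacing $x$ by $-x$. ∎

**Proof of Theorem 1.3.** Since $E$ is webbed, (iv)⇒(i) follows from Theorem 1.2. The implication (i)⇒(ii) is trivial. We prove (ii)⇒(iii)⇒(iv) in each case.

**Case (A).** Assume (ii), and let $u$ be a linear form on $H$ which is continuous on each $H\cap E_n$. Extend $u|_{H\cap E_n}$ to $\varphi_n\in H^*$ by the Hahn–Banach theorem. For each $x\in H$ we have $\varphi_n(x)=u(x)$ for large $n$. The form $\psi$ of Lemma 4.1 therefore equals $u$, and $H$ is well located.

If $H$ is well located and $u\in H^\times$, then $u$ is continuous on each Fréchet space $H\cap E_n$ by §2. Hence $u\in H^*$.

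**Case (B).** An LS-space is a countable union of compact metrizable sets, so it has a countable network. This property passes to countable products and to subspaces. Hence $H$ has a countable dense subset $S$.

Assume (ii), and let $Q\subset H^*$ be absolutely convex, weak\* closed and weak\* bounded. We first show that $Q$ is weak\* compact. Let $u$ belong to its closure in $\mathbb R^H$. For each $x\in H$, some sequence in $Q$ converges to $u$ on the countable set $S\cup\{x\}$. Lemma 4.1 gives $\psi_x\in H^*$ which agrees with $u$ on that set. Since $S$ is dense, all the $\psi_x$ coincide. Thus $u\in H^*$, and so $u\in Q$. Tychonoff's theorem now gives the compactness.

Write $H$ as a projective limit of LS-spaces $X_n$, with canonical maps $\pi_n$. Replacing $X_n$ by $\overline{\pi_n(H)}$, we may assume that these maps have dense range. Then $H^*$ is the union of the images of the Fréchet spaces $X_n^*$ under the injective maps $\pi_n^t$, which are continuous into the weak\* topology.

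The compact set $Q$ is the unit ball of a Banach space continuously embedded in $(H^*,\text{weak}^*)$. By Grothendieck's factorization theorem [13, Theorem 24.33], this embedding factors continuously through some $\pi_n^t$. Thus $Q=\pi_n^t(Q')$ with $Q'$ bounded in $X_n^*$. Since $X_n$ is barrelled, $Q'$ is equicontinuous, and so is $Q$. Hence $H$ is barrelled.

The implication (iii)⇒(iv) follows from the theorem of Vogt and Wengenroth that a barrelled PLS-space is ultrabornological [19, §3.3].

**Case (C).** Put $Y=F/H_\perp$. Then $H$ is $Y^*$ with its weak\* topology, and $H^*=Y$.

Assume (ii). Let $K\subset Y$ be nonempty, closed, bounded and convex, and let $x\in Y^*$. Choose $y_n\in K$ with $x(y_n)\to\sup_Kx$, and let $y\in Y$ be the element given by Lemma 4.1. By (4.1) and the separation theorem, $y\in K$ and $x(y)=\sup_Kx$. James's theorem [7] states that a bounded weakly closed subset of a complete locally convex space is weakly compact if every continuous linear form attains its supremum on it. So every such $K$ is weakly compact, and the Fréchet space $Y$ is reflexive.

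Suppose now that $Y$ is reflexive, and let $u\in H^\times$. A continuous linear map from $\ell^1$ into the strong dual of $Y$ is also continuous into $H$. Since that strong dual has (U), $u$ is strongly continuous. Hence $u\in Y^{**}=Y=H^*$. ∎

**Remark 4.1.** By case (C), Theorem 1.1 holds word for word in the weak\* dual of a Fréchet space $F$ if and only if all quotients of $F$ by closed subspaces are reflexive. Fréchet–Schwartz spaces have this property. Since only the dual pair matters, the theorem holds in $\mathcal S'(\mathbb R^d)$ and $\mathcal E'(\Omega)$ with their usual topologies. Reflexivity of $F$ is not enough, as there is a Fréchet–Montel space with quotient $\ell^1$ [10, §31.5].

For some natural subspaces of $\mathcal D(\Omega)$, convex duality is equivalent to the solvability of a differential equation. The linear properties of these subspaces are classical; compare [6].

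**Corollary 4.1.** *Let $P(\partial)$ be a differential operator with real constant coefficients which maps $C^\infty(\Omega)$ onto itself. Then $H=P(-\partial)\mathcal D(\Omega)$ is closed in $\mathcal D(\Omega)$. Formula (1.2) holds for all lower semi-continuous convex pairs generating $H$ if and only if $P(\partial)$ maps $\mathcal D'(\Omega)$ onto itself.*

**Proof.** By the closed range theorem, $P(-\partial)\mathcal E'(\Omega)$ is weak\* closed in $\mathcal E'(\Omega)$. A compactly supported distribution $v$ is the convolution of $P(-\partial)v$ with a fundamental solution. Hence $H=\mathcal D(\Omega)\cap P(-\partial)\mathcal E'(\Omega)$, which is closed, and $J=P(-\partial):\mathcal D(\Omega)\to H$ is a continuous bijection.

If $T:\ell^1\to H$ is continuous and linear, then $J^{-1}T$ has closed graph, so it is continuous by De Wilde's theorem [4]. Since $\mathcal D(\Omega)$ has (U), we get

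$$H^\times=\{w\circ J^{-1}:w\in\mathcal D'(\Omega)\}.$$

The form $w\circ J^{-1}$ is continuous if and only if $w=v\circ J=P(\partial)v$ for some $v\in\mathcal D'(\Omega)$. Now apply Theorem 1.3. ∎

For example, let $P(\partial)=\partial_1^2-\partial_2^2-\partial_3^2$ and $\Omega=\{x\in\mathbb R^3:x_3<(x_1^2+x_2^2)^{1/2}\}$. This operator is surjective on $C^\infty(\Omega)$ but not on $\mathcal D'(\Omega)$ [8, Example 12]. So Theorem 1.1 fails for a closed subspace of this $\mathcal D(\Omega)$.

## §5. An Application

**Proof of Theorem 1.4.** Give $E^*$ the weak\* topology, so that its dual is $E$. The equivalences of Theorem 1.3 hold for $H\subset E^*$. If $E$ is Fréchet, this is case (C). If $E$ is $\mathcal D(\Omega)$ or $\mathcal D'(\Omega)$, it is case (B) or (A), because $E$ is reflexive and conditions (i), (ii) and (iv) of that theorem depend only on the dual pair.

(i)⇒(ii). Apply Theorem 1.3 to $\Phi^*$ and $\Psi^*$, and use $\Phi^{**}=\Phi$ and $\Psi^{**}=\Psi$.

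(ii)⇒(iii). We have $D(I_A^*)-D(I_{-B}^*)=b(A)+b(B)=H$. By (ii), $I_{A-B}=I_A\Box I_{-B}$ is a conjugate function. It is therefore lower semi-continuous, and $A-B$ is closed.

(iii)⇒(i). Any two lower semi-continuous sublinear functions on $E^*$ can be written as $I_A^*$ and $I_{-B}^*$, with $A$ and $B$ nonempty, closed and convex. If they generate $H$, then $b(A)+b(B)=H$, and (iii) gives

$$(I_A^*+I_{-B}^*)^*=I_{\overline{A-B}}=I_{A-B}=I_A\Box I_{-B}.$$

This is condition (ii) of Theorem 1.3, so $H$ has (U). ∎

**Remark 5.1.** Under the hypotheses of [21, Theorem 1.2], $b(A)+b(B)$ is a closed subspace of the dual of a reflexive Banach space [21, (4.3)]. That theorem is thus a special case of Theorem 1.4. Taking $H=E^*$, we also find that in a reflexive Fréchet space, in $\mathcal D(\Omega)$ and in $\mathcal D'(\Omega)$, the difference of two closed convex sets is closed as soon as $b(A)+b(B)=E^*$. Unlike Dieudonné's criterion [5], this requires no local compactness of either set.

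## Appendix

**Proof of Lemma 3.1.** Let $W$ be the given set, and put $V=W\cap(-W)$. Then $V$ is convex, symmetric and absorbing. By Baire's theorem it is not meagre. Since $V-V=2V\subset2W$, it suffices to show that $V-V$ is a neighborhood of $0$.

If $W$ is Souslin, then $V$ has the Baire property [9, Theorem 21.6]. By Pettis's theorem [9, Theorem 9.9], the difference set of a nonmeagre set with the Baire property is a neighborhood of $0$.

If $W$ is webbed, so is $V$, by Lemma 2.1. Take a web $(V_s)$ for the point $c=0$. Choose $\alpha_1,\alpha_2,\dots$ successively so that no $V_{\alpha|k}$ is meagre, and let $\rho_k$ be the corresponding numbers. The closure of $V_{\alpha|k}$ has an interior point. Hence the closure of

$$D_k=\rho_k\,(V_{\alpha|k}-V_{\alpha|k})$$

contains a ball with center $0$ and radius $\varepsilon_k$, where $0<\varepsilon_k\le1/k$.

Let $\|z\|_1<\varepsilon_1$. By induction, choose $d_k\in D_k$ with

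$$\|z-d_1-\dots-d_k\|_1<\varepsilon_{k+1}.$$

Write $d_k=\rho_k(x_k-x_k')$ with $x_k,x_k'\in V_{\alpha|k}$. By Definition 2.1, the series $\sum\rho_kx_k$ and $\sum\rho_kx_k'$ converge to points of $V$. Their difference is $z$, so $z\in V-V$. ∎
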